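# Limits on Tree Backup Traces under Stationary Behavior and a Shared Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree backup evaluates a target policy without knowing the behavior policy, at the price of rapidly decaying eligibility traces. Its inventors lengthened the traces in their experiments by dividing by the largest target probability, a change not covered by their convergence theorem. Here we determine how far such lengthening can go. We consider table-lookup learning with accumulating traces, one step size shared by all state-action pairs, and an unknown soft, stationary behavior policy. Trace coefficients lie in $[0,1]$ and depend only on the target's probabilities at the current state. Our main results are 1) that coefficients $f(u)$, where $u$ is the normalized target probability and $f(1)=1$, converge on all finite problems if and only if $f(u)\le\sqrt{3u^{4/3}-2u^2}$, and 2) that the least on-policy trace decay of any always-convergent rule is, within universal constant factors, a truncated variance of the target's log-probabilities. In particular, the normalized algorithm converges in this setting. With first-visit traces, or with visit-count step sizes $n^{-\beta}$, $1/2<\beta\le1$, it can diverge with probability one.

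## 1. Introduction

An agent that learns off-policy often does not know the policy that produced its data. The *tree backup* algorithm of Precup, Sutton and Singh (2000) was designed for this case. On each step it multiplies the eligibility traces by the target probability $\pi(s,a)$ of the action taken, and it never consults the behavior policy $b$. When the target is stochastic, the traces are therefore short even on on-policy data. To counter this, Precup et al. ran their experiments with the *normalized* coefficient $\pi(s,a)/\max_{a'}\pi(s,a')$. This amounts to a trace parameter $\lambda\ge1$, whereas their theorem assumes $\lambda\le 1$.

In this paper we ask whether the normalization is sound, and how much larger the coefficients could be. We first give an exact condition for convergence on all tabular problems. From it we derive the largest safe function of the normalized probability, and then a lower bound on trace decay for every rule that computes its coefficients from the target's current action probabilities. These results assume stationary behavior, accumulating traces and a shared step size. We show by example that the last two choices matter.

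The closest earlier guarantees rest on max-norm contraction. Munos, Stepleton, Harutyunyan and Bellemare (2016) proved that the expected backup contracts for coefficients $c\le\pi/b$, and Daley, White, Amato and Machado (2023) extended the analysis to trajectory-dependent traces. If that condition is to hold for every $b$, it gives back $c\le\pi$. Harutyunyan, Bellemare, Stepleton and Munos (2016) allow a constant coefficient below $(1-\gamma)/(\gamma\epsilon)$, where $\epsilon$ is the distance between the policies. This allowance vanishes as the discount rate $\gamma$ tends to 1. The action-dependent coefficients of Mahmood, Yu and Sutton (2017) use the behavior probabilities. Our coefficients do not use $b$, can exceed $\pi/b$, and remain valid at $\gamma=1$.

In place of contraction we use two classical tools: averaging of stochastic recursions (Kushner & Clark, 1978) and frequency-domain diagonal dominance (Rosenbrock, 1974). Antrobius and Zhang (2026) also study a tabular method through its eigenvalues, and show that differential TD learning can diverge without visit-count step sizes. For normalized tree backup we find the opposite dependence.

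## 2. Episodic MDP Notation

The state set $S$ and the action set $A$ are finite. Episodes $m=1,2,\ldots$ are independent, begin from a fixed distribution, and end on entering a terminal state, whose values are zero. Transition probabilities are written $p^a_{ss'}$, rewards are bounded, and $0\le\gamma\le1$. The goal is to learn the action-value function $Q^\pi$ of a stationary target policy $\pi$.

The behavior policy $b$ is stationary and *soft*, meaning $b(s,a)>0$ everywhere. We assume that $b$ can reach every state and terminates with probability one (w.p.1) from every state. When $\gamma=1$ we assume that $\pi$ also terminates w.p.1 from every state. When only one state is under discussion we omit it, and write $\pi_a$, $b_a$ and $c_a$.

## 3. Tree Backup with General Coefficients

Algorithm 1 is tree backup with $\lambda\pi(s,a)$ replaced by a coefficient $c(s,a)\in[0,1]$, in the general form used by Munos et al. (2016).

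---

**Algorithm 1** Tree Backup with Coefficients $c$ (step $t$ of episode $m$)

1. Decay and increment the traces, which start each episode at zero:
$$e_t(s,a)=\gamma\,c(s_t,a_t)\,e_{t-1}(s,a)+\mathbf 1\{(s,a)=(s_t,a_t)\}.$$
2. Form the TD error:
$$\delta_t=r_{t+1}+\gamma\sum_a\pi(s_{t+1},a)Q(s_{t+1},a)-Q(s_t,a_t).$$
3. Add $\alpha_m e_t(s,a)\delta_t$ to every $Q(s,a)$.

---

The traces are *accumulating*: they are incremented at every visit. The step size is *shared*: $\alpha_m>0$ is deterministic and the same for all pairs, with $\sum_m\alpha_m=\infty$ and $\sum_m\alpha_m^2<\infty$. The additions may be made immediately (online) or at the end of the episode (offline). All our results hold for both versions and for any initial $Q$.

Convergence is governed by a quantity computed at a single state. For $\omega>0$, let

$$\Phi(\pi,c,b,\omega)\stackrel{\text{def}}{=}\sum_a b_a\sqrt{\frac{\pi_a^2+c_a^2\omega^2}{b_a^2+\omega^2}}.\tag{1}$$

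Informally, this is the largest factor by which the state can amplify an error that oscillates with frequency $\omega$ as learning proceeds. For slow oscillations the stored values keep up, and action $a$ has weight $\pi_a$. Fast oscillations pass only through the traces, and the weight becomes $b_ac_a$. The changeover occurs near $\omega=b_a$, because frequently taken actions are learned faster.

**Theorem 1** *(a) If $\Phi\le1$ at every state and for every $\omega>0$, then Algorithm 1 converges to $Q^\pi$ w.p.1.*

*(b) Suppose $\Phi(\pi,c,b,\omega)>1$ for some $\omega>0$ and some single-state vectors $\pi$, $c$ and soft $b$. Then there is an MDP with $\gamma=1$, in which every policy terminates, such that Algorithm 1 with these vectors at every state produces unbounded estimates w.p.1.*

The proof (see appendix) locates the eigenvalues of the mean update. For part (b), the states form a ring on which the contributions of all actions arrive in phase.

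We call $c$ *safe* for $\pi$ if $\Phi(\pi,c,b,\omega)\le1$ for all soft $b$ and all $\omega>0$. A *rule* assigns a coefficient vector $c$ to each action distribution $\pi$. By Theorem 1, a rule converges on all problems of Section 2 exactly when all the vectors it assigns are safe. Each term of (1) lies between $\pi_a$ and $b_ac_a$, so the original choice $c=\pi$ is safe.

## 4. Normalized Algorithms

Now consider rules of the form

$$c(s,a)=f\!\left(\frac{\pi(s,a)}{\max_{a'}\pi(s,a')}\right),\qquad f:[0,1]\to[0,1],\quad f(1)=1.\tag{2}$$

These never cut the trace at a most probable action. Normalized tree backup is the case $f(u)=u$. The family has a largest safe member,

$$\varphi(u)\stackrel{\text{def}}{=}\sqrt{3u^{4/3}-2u^2}.$$

**Theorem 2** *Algorithm 1 with rule (2) converges to $Q^\pi$ w.p.1 on all problems of Section 2, over all finite action sets, if and only if $f(u)\le\varphi(u)$ for all $u\in[0,1]$. Problems with two actions already force $f(u)\le(1+o(1))\varphi(u)$ as $u\to0$.*

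For sufficiency, the proof (see appendix) bounds every term of (1) by the same weighted average of $\pi_a$ and $b_a$. Necessity comes from slow oscillations under the behavior $b_a\propto\pi_a^{1/3}$. These show that, when all $\pi_a>0$, every safe $c$ satisfies

$$\sum_a\frac{c_a^2}{\pi_a}\le\Big(\sum_a\pi_a^{1/3}\Big)^3.\tag{3}$$

Since $\varphi(u)\ge u^{2/3}\ge u$, the normalized coefficients are safe, with room to spare. Among powers $f(u)=u^q$ with $q>0$, the safe ones are exactly those with $q\ge2/3$. For a uniform target the traces need not be cut at all, however far the stationary behavior is from uniform.

## 5. A Lower Bound on Trace Decay

A rule could use the whole vector $\pi$ in ways that (2) does not allow. To compare all rules, we measure the mean fraction of the trace removed by one on-policy action:

$$\ell(\pi,c)\stackrel{\text{def}}{=}1-\sum_a\pi_ac_a.$$

A learner that knew its data to be on-policy could take $\ell=0$, so $\ell$ is the price of not knowing $b$. If all states have the same $\pi$, an on-policy trace lasts $1/\ell$ steps on average, apart from discounting and termination. In the corresponding discounted continuing problem, the contraction coefficient of Munos et al. (2016, Remark 1) is $\gamma\ell/(1-\gamma+\gamma\ell)$.

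The unavoidable price turns out to be a truncated variance of the log-probabilities:

$$\Delta(\pi)\stackrel{\text{def}}{=}\min_{\mu>0}\sum_{a:\,\pi_a>0}\pi_a\min\left\{1,\ \ln^2\frac{\pi_a}{\mu}\right\}.$$

**Theorem 3** *For every finite action set and every distribution $\pi$ on it,*

$$\frac{\Delta(\pi)}{168}\ \le\ \min_{c\text{ safe for }\pi}\ell(\pi,c)\ \le\ 8\,\Delta(\pi).$$

The lower bound is proved (in the appendix) by tilting the behavior slightly toward the target's less probable actions. The upper bound comes from an explicit rule. We have not optimized the constants.

Thus safe traces can avoid all on-policy decay exactly when the target is uniform on its support. Randomness of the target does not by itself force short traces. What forces them is unequal probabilities among the actions that the target takes.

For example, let $\pi=(\frac12+\varepsilon,\frac12-\varepsilon)$ with $\varepsilon$ small. Tree backup's traces last about 2 steps, and the normalized traces about $1/(2\varepsilon)$ steps. The longest safe traces last $\Theta(1/\varepsilon^2)$ steps.

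Table 1 gives some values. Its last row minimizes $\ell$ subject to (3) and $c\le1$, and its last column is the target used by Precup et al. There, with the first coefficient held at 1, the second can be raised from $0.25$ to $0.589$, but not to $0.666$.

| Coefficients | $\pi=(.5,.5)$ | $\pi=(.55,.45)$ | $\pi=(.8,.2)$ |
|---|---|---|---|
| Tree backup | .5 | .495 | .32 |
| Normalized, $f(u)=u$ | 0 | .082 | .15 |
| $f=\varphi$ | 0 | .0098 | .082 |
| Lower bound for all safe $c$ | 0 | .0054 | .066 |

*Table 1.* On-policy trace decay $\ell$.

## 6. First-Visit Traces and Visit-Count Step Sizes

Algorithm 1 has two common variations, both of which appear in Precup et al. (2000). With *first-visit traces*, a pair's trace is incremented only at its first visit in an episode. With *visit-count step sizes*, $\alpha_m$ is replaced for each pair by $n^{-\beta}$. Here $\frac12<\beta\le1$, and $n-1$ is the number of increments that the pair's trace received in earlier episodes. Both variations weaken the link between how often an action is taken and how fast it is learned.

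**Theorem 4** *Modify Algorithm 1 by using first-visit traces, or visit-count step sizes with any $\beta\in(\frac12,1]$, or both. Then there is a two-action problem, with a uniform target and a soft stationary behavior, on which the normalized coefficients give unbounded estimates w.p.1. One can take $\gamma=1$ if the traces are accumulating or if the step size is $1/n$.*

The proof (see appendix) reuses the ring of Theorem 1. By Theorem 2, the unmodified algorithm converges on the very same data. The result casts no doubt on the experiments of Precup et al., whose two behavior policies both satisfy $c\le\pi/b$.

## 7. Conclusions

For tabular learning with accumulating traces, a shared step size and stationary behavior, we found exactly which coefficients in $[0,1]$ are safe without knowledge of the behavior. Normalized tree backup is safe, and within its family it can be lengthened up to $\varphi$ and no further. For general rules, the least safe decay is of order $\Delta(\pi)$.

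These results concern convergence and trace length, and give no finite-sample error bounds. Unlike the original tree backup theorem, our convergence results do not cover nonstationary behavior. Nor do they cover function approximation, under which even ordinary tree backup can diverge (Touati, Bacon, Precup & Vincent, 2018).

## References

Antrobius, D., & Zhang, S. (2026). On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874.

Daley, B., White, M., Amato, C., & Machado, M. C. (2023). Trajectory-aware eligibility traces for off-policy reinforcement learning. *Proceedings of the Fortieth International Conference on Machine Learning*.

Harutyunyan, A., Bellemare, M. G., Stepleton, T., & Munos, R. (2016). Q(λ) with off-policy corrections. *Algorithmic Learning Theory*. Springer.

Kushner, H. J., & Clark, D. S. (1978). *Stochastic approximation methods for constrained and unconstrained systems*. Springer.

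Mahmood, A. R., Yu, H., & Sutton, R. S. (2017). Multi-step off-policy learning without importance sampling ratios. arXiv:1702.03006.

Munos, R., Stepleton, T., Harutyunyan, A., & Bellemare, M. G. (2016). Safe and efficient off-policy reinforcement learning. *Advances in Neural Information Processing Systems 29*.

Precup, D., Sutton, R. S., & Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *Proceedings of the Seventeenth International Conference on Machine Learning* (pp. 759–766). Morgan Kaufmann.

Rosenbrock, H. H. (1974). *Computer-aided control system design*. Academic Press.

Touati, A., Bacon, P.-L., Precup, D., & Vincent, P. (2018). Convergent Tree Backup and Retrace with function approximation. *Proceedings of the Thirty-Fifth International Conference on Machine Learning*.

## Appendix

We begin with two lemmas that cover Algorithm 1 and the variations of Section 6. For a complex function $w$ on state-action pairs, define

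$$(P_wv)(s,a)=\gamma\sum_{s'\in S}p^a_{ss'}\sum_{a'}w(s',a')\,v(s',a'),$$

where $s'$ ranges over nonterminal states. By the assumptions of Section 2 and $c\le1$, both $P_\pi$ and $P_{bc}$ have spectral radius below 1.

Let $d(x)>0$ be the expected number of trace increments of pair $x$ in an episode. Define its *rate* by $\nu(x)=d(x)$ for a shared step size, and by $\nu(x)=d(x)^{1-\beta}$ for visit-count step sizes. Let

$$G=-\operatorname{diag}(\nu)\,(I-P_{bc})^{-1}(I-P_\pi).\tag{4}$$

**Lemma 1** *(i) If all eigenvalues of $G$ have negative real part, then $Q\to Q^\pi$ w.p.1.*

*(ii) Suppose $G$ has an eigenvalue with positive real part. Suppose also that each pair forms a one-step episode with positive probability, and that the rewards are i.i.d. uniform on $[0,1]$, independently of the states and actions. Then $Q$ is unbounded w.p.1.*

**Proof of Lemma 1:**
The proof has three stages: computing the mean update, averaging over blocks of episodes, and drawing the two conclusions.

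*Mean update.* Let $\theta_m$ be $Q-Q^\pi$ before episode $m$. Write the step sizes as a diagonal matrix $\alpha_m\Lambda_m$. In the shared case $\Lambda_m=\Lambda=I$. In the visit-count case take $\alpha_m=m^{-\beta}$, so that $\Lambda_m\to\Lambda=\operatorname{diag}(d^{-\beta})$ w.p.1 by the law of large numbers. Under offline updating,

$$\theta_{m+1}=\theta_m+\alpha_m\Lambda_m(H_m\theta_m+h_m).$$

Here $h_m$ is $\sum_te_t\delta_t$ evaluated at $Q^\pi$, and $H_m$ depends only on the states and actions of the episode. The pairs $(H_m,h_m)$ are i.i.d. with norm $O(T_m^2)$, where the episode length $T_m$ has all moments finite.

The Bellman equation gives $E\{h_m\}=0$. By the Markov property, each increment of the trace of $x$ contributes $\sum_{j\ge0}\big(P_{bc}^j(P_\pi-I)\theta\big)(x)$ in expectation. Hence $\Lambda E\{H_m\}=G$.

Online updating composes $T_m$ affine maps, each within $O(\alpha_mT_m)$ of the identity. Since $\sum_m\alpha_m^2E\{T_m^8\}<\infty$, we have $\alpha_mT_m^4\to0$ w.p.1. The linear and constant parts of the composition therefore differ from the offline ones by $O(\alpha_m^2T_m^4)=o(\alpha_m)$. So in both versions

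$$\theta_{m+1}=\theta_m+\alpha_m(G_m\theta_m+\xi_m),\qquad G_m=\Lambda_mH_m+o(1),\quad\xi_m=\Lambda_mh_m+o(1),$$

and $G_m$ depends only on states and actions.

*Blocks.* Divide the episodes into consecutive blocks, ending each as soon as its $\alpha_m$ sum to at least 1. Let block $j$ begin at episode $m_j$.

For $Z_m$ equal to any of $H_m$, $h_m$, $\|H_m\|$ and $\|h_m\|$, the series $\sum_m\alpha_m(Z_m-E\{Z_m\})$ converges w.p.1, because its terms are independent and centered, with summable variances. Together with $\Lambda_m\to\Lambda$, this gives two facts w.p.1. First, the block sums of $\alpha_m\|G_m\|$ are bounded. Second, all partial sums of $\alpha_m(G_m-G)$ and of $\alpha_m\xi_m$ within block $j$ tend to zero, uniformly, as $j\to\infty$.

Within block $j$, let sums run over $m_j\le m<k$. Let $X_k$ be the product of the matrices $I+\alpha_mG_m$ over this range, and let $Y_k=\exp(G\sum\alpha_m)$. Then

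$$X_k-Y_k=\sum\alpha_mG_m(X_m-Y_m)+\sum\alpha_m(G_m-G)Y_m+O\Big(\sum\alpha_m^2\Big).$$

The second sum is $o(1)$ by summation by parts, since $Y$ has bounded variation over a block. The discrete Gronwall inequality gives $X_k-Y_k=o(1)$, uniformly over the block. The same inequality shows that the solution started from $\theta_{m_j}=0$ is $o(1)$ throughout the block. Therefore

$$\theta_{m_{j+1}}=F_j\theta_{m_j}+\eta_j,\qquad F_j\to e^G,\quad\eta_j\to0,$$

and within block $j$ we have $\|\theta_m\|\le C\|\theta_{m_j}\|+o(1)$ for a constant $C$.

*Conclusions.* In case (i), $e^G$ is a strict contraction in some norm, so $\theta_m\to0$.

In case (ii), decompose vectors as $v=v_1+v_2$. Here $v_1$ lies in the real invariant subspace for the eigenvalues of $e^G$ of largest modulus, and $v_2$ lies in the complementary invariant subspace. In suitable norms,

$$\|e^Gv_1\|\ge\sigma\|v_1\|,\qquad\|e^Gv_2\|\le\sigma'\|v_2\|,\qquad\sigma>\max(1,\sigma').$$

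For large $j$, the matrix $F_j$ thus preserves the cone $\|v_2\|\le\|v_1\|$, and on that cone it multiplies $\|v_1\|$ by at least $(1+\sigma)/2$. Also, $I+\alpha_mG_m$ is invertible for large $m$. Hence, for every large $m$, the vectors that stay bounded under the homogeneous recursion started at episode $m$ form a proper subspace $L_m$.

Condition on all states and actions, which fixes these subspaces. With probability one there are arbitrarily late runs of $|S||A|$ consecutive one-step episodes, one for each pair. Choose such a run ending just before an episode $m$ for which $L_m$ is proper, and condition also on all rewards outside the run.

The run adds a positive multiple of a separate uniform reward to each coordinate, so $\theta_m$ has a density. The values of $\theta_m$ that lead to a bounded sequence form either the empty set or a translate of $L_m$. They therefore have probability zero. $\diamond$

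We next rewrite the eigenvalue problem. Let $\operatorname{Re}z\ge0$. By (4), the equation $G\theta=z\theta$ is equivalent to

$$\theta+z\theta/\nu=P_\pi\theta+P_{bc}(z\theta/\nu).$$

Substituting $v=(1+z/\nu)\theta$ shows that $z$ is an eigenvalue of $G$ if and only if

$$v=P_wv\ \text{ for some }v\ne0,\qquad\text{where }w=\frac{\pi\nu+bcz}{\nu+z}.\tag{5}$$

A *ring* is an MDP of the following kind, with a parameter $g\in(0,1)$ and a discount rate $\gamma\in(g,1]$. Its states are the integers modulo $N$, and the start state is uniform. Each step terminates with probability $1-g/\gamma$. Otherwise, action $a$ adds to the state a random shift $J_a$, whose distribution has full support. Rewards are as in Lemma 1(ii). Note that $P_w$ depends on $g$ but not on $\gamma$.

**Lemma 2** *Suppose single-state vectors $\pi,b,c$ and numbers $\nu_a>0$ satisfy, for some $\omega>0$,*

$$\sum_a\left|\frac{\pi_a\nu_a+b_ac_a\,i\omega}{\nu_a+i\omega}\right|>1.\tag{6}$$

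*Then there are $N$, $g$ and shift distributions such that the matrix (4) of the ring, formed with these vectors at every state, has an eigenvalue with positive real part.*

**Proof of Lemma 2:**
By continuity, choose $z$ with $\operatorname{Re}z>0$ for which the weights in (5) satisfy $W=\sum_a|w_a|>1$. Choose $g\in(1/W,1)$. Put $\zeta_a=\overline{w_a}/(gW|w_a|)$, or $\zeta_a=0$ if $w_a=0$. Then $|\zeta_a|<1$ and $g\sum_aw_a\zeta_a=1$.

For large $N$, every $\zeta_a$ is interior to the convex hull of the $N$th roots of unity. Let $\chi$ be a primitive $N$th root of unity. We can then choose shifts with full support and $E\{\chi^{J_a}\}=\zeta_a$. The nonzero function $v(s,a)=\zeta_a\chi^s$ satisfies

$$(P_wv)(s,a)=g\,\zeta_a\chi^s\sum_{a'}w_{a'}\zeta_{a'}=v(s,a).$$

By (5), $z$ is an eigenvalue. $\diamond$

**Proof of Theorem 1:**
For Algorithm 1 the rates are $\nu(s,a)=d(s)b(s,a)$, where $d(s)>0$ is the expected number of visits to $s$. At state $s$, the weights in (5) are therefore

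$$w_a=b_a\,\frac{\pi_a+c_az'}{b_a+z'},\qquad z'=z/d(s).$$

At $z'=\pm i\omega$, the sum $\sum_a|w_a|$ equals $\Phi(\pi,c,b,\omega)$.

(a) As a function of $z'$, this sum is subharmonic in the right half-plane and continuous on its closure, including the point at infinity. It is at most 1 on the boundary. By the maximum principle it is at most 1 throughout.

Suppose $G$ has an eigenvalue $z$ with $\operatorname{Re}z\ge0$. By (5) there is a $v\ne0$ with $|v|\le P_{|w|}|v|$. For $\gamma<1$ this is impossible.

For $\gamma=1$, consider the pairs at which $|v|$ is largest. Such a pair cannot lead directly to termination, and all its successor pairs with $w\ne0$ must also maximize $|v|$. But $w\ne0$ wherever $\pi>0$, since its numerator then has positive real part. So $\pi$, started from a maximizing pair, never terminates, contrary to assumption.

All eigenvalues thus have negative real part, and Lemma 1(i) applies.

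(b) The hypothesis is (6) with $\nu_a=b_a$. Take the ring of Lemma 2 with $\gamma=1$. By symmetry $d(s)$ is constant, so the true matrix $G$ is a positive multiple of the one in Lemma 2. Lemma 1(ii) applies. $\diamond$

The next lemma supplies the positive parts of Theorems 2 and 3. In it we use the formula for $\varphi$ on the larger interval $0\le u\le(3/2)^{3/2}$. With $x=u^{2/3}$,

$$\varphi(u)^2=3x^2-2x^3=1-(1-x)^2(1+2x)\in[0,1].\tag{7}$$

**Lemma 3** *Let $\mu,\omega>0$, $b_a\ge0$, $0\le\pi_a/\mu\le(3/2)^{3/2}$ and $0\le c_a\le\varphi(\pi_a/\mu)$. Then*

$$b_a\sqrt{\frac{\pi_a^2+c_a^2\omega^2}{b_a^2+\omega^2}}\le\frac{\mu^2\pi_a+\omega^2b_a}{\mu^2+\omega^2}.$$

**Proof of Lemma 3:**
Both sides are homogeneous of degree one in $(\pi_a,b_a,\omega,\mu)$, so we may take $\mu=1$. Put $x=\pi_a^{2/3}$ and $t=\omega^2$. Expansion gives

$$(x+t)^3-(1+t)^2\big(x^3+(3x^2-2x^3)t\big)=(1-x)^2\big(3xt^2+(1+2x)t^3\big)\ge0.$$

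Hence $\pi_a^2+c_a^2t\le(x+t)^3/(1+t)^2$. By Hölder's inequality,

$$b_a^2(x+t)^3=\Big(\pi_a^{2/3}(b_a^2)^{1/3}+(tb_a)^{2/3}t^{1/3}\Big)^3\le(\pi_a+tb_a)^2(b_a^2+t).$$

Combining these two bounds gives the square of the claimed inequality. $\diamond$

**Proof of Theorem 2:**
If $f\le\varphi$, apply Lemma 3 with $\mu=\max_a\pi_a$ and sum over the actions. Since $\pi$ and $b$ each sum to 1, we obtain $\Phi\le1$, and Theorem 1(a) gives convergence.

Conversely, suppose the rule always converges. By Theorem 1(b), its coefficients are safe for every $\pi$. When all $\pi_a>0$,

$$\Phi=1+\frac{\omega^2}{2}\sum_a\left(\frac{c_a^2}{\pi_a}-\frac{\pi_a}{b_a^2}\right)+O(\omega^4)\qquad(\omega\to0).$$

Taking $b_a\propto\pi_a^{1/3}$ proves (3) for every safe $c$.

Fix $0<u<1$. Let $K$ actions have probability $1/(K+u)$, and let one more have probability $u/(K+u)$. Then (3) becomes

$$\frac{f(u)^2}{u}\le\frac{(K+u^{1/3})^3}{(K+u)^2}-K.$$

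As $K\to\infty$, the right side tends to $3u^{1/3}-2u$, so $f(u)\le\varphi(u)$. For $K=1$ it is $(3+o(1))u^{1/3}$ as $u\to0$, which gives the two-action claim.

Finally, for $\pi=(1,0)$ and any soft $b$, we have $\Phi=1+f(0)\omega+O(\omega^2)$. Hence $f(0)=0=\varphi(0)$. $\diamond$

**Proof of Theorem 3:**
The safe vectors form a nonempty compact set, so the minimum exists. In this proof, expectations are over an action drawn from $\pi$.

*Lower bound.* Let $c$ be safe. By continuity, $\Phi\le1$ also holds when $b$ has zero entries, so we may restrict $b$ to the support of $\pi$. Let $\omega$ be a median of the random variable $\pi_a$, and set

$$y_a=\frac{\omega^2}{\pi_a^2+\omega^2},\qquad V=\operatorname{Var}\{y\},\qquad\varepsilon_a=\frac{y_a-E\{y\}}{5},\qquad b_a=\pi_a(1+\varepsilon_a).$$

Then $|\varepsilon_a|\le1/5$, and $b$ is a distribution. Since $c_a\le1$, we have $\pi_a^2+c_a^2\omega^2\ge c_a^2(\pi_a^2+\omega^2)$. Therefore

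$$1\ge\Phi\ge E\{cU\},\qquad U_a=\big(1-y_a+y_a(1+\varepsilon_a)^{-2}\big)^{-1/2}.$$

The number $U_a$ lies between $1$ and $1+\varepsilon_a$, so $U_a\le6/5$. For $|\varepsilon|\le1/5$,

$$1-(1+\varepsilon)^{-2}=2\varepsilon-\varepsilon^2\frac{3+2\varepsilon}{(1+\varepsilon)^2}\ge2\varepsilon-5\varepsilon^2.$$

Using $(1-t)^{-1/2}\ge1+t/2$ for $t<1$, and $y_a\le1$, we obtain $U_a\ge1+y_a\varepsilon_a-\frac52\varepsilon_a^2$. Thus

$$E\{U\}\ge1+\frac V5-\frac V{10}=1+\frac V{10}.$$

It follows that

$$1\ge E\{U\}-E\{(1-c)U\}\ge1+\frac V{10}-\frac65\,\ell(\pi,c),$$

so $\ell(\pi,c)\ge V/12$.

It remains to bound $V$. The value $1/2$ is a median of $y$, and a median lies within one standard deviation of the mean. Hence $E\{(y-\frac12)^2\}\le2V$. Moreover,

$$\left|y_a-\tfrac12\right|=\tfrac12\left|\tanh\ln\frac{\pi_a}{\omega}\right|\ge\tfrac12\tanh(1)\,\min\left\{1,\left|\ln\frac{\pi_a}{\omega}\right|\right\}.$$

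Since $\tanh^2(1)>4/7$, we get $V\ge\Delta(\pi)/14$, and so $\ell(\pi,c)\ge\Delta(\pi)/168$.

*Upper bound.* Let $\mu$ attain the minimum in $\Delta(\pi)$, and put $k_a=\ln(\pi_a/\mu)$ on the support of $\pi$. Let $B$ be the set of actions with $|k_a|\le1/2$, and let $\kappa=\sum_{a\in B}\pi_a$. Define

$$c_a=\kappa\,\varphi(\pi_a/\mu)\ \text{ for }a\in B,\qquad c_a=0\ \text{ otherwise}.$$

This is well defined because $e^{1/2}<(3/2)^{3/2}$.

The terms of (1) outside $B$ sum to at most $1-\kappa$. If $B$ is nonempty, factor $\kappa$ out of each of its terms and apply Lemma 3 with $\pi_a/\kappa$ and $\mu/\kappa$ in place of $\pi_a$ and $\mu$. These terms then sum to at most $\kappa$. Hence $c$ is safe.

For $a\in B$, the number $x=e^{2k_a/3}$ satisfies $|1-x|\le0.8|k_a|$ and $1+2x\le3.8$. By (7), $1-\varphi\le1-\varphi^2\le3k_a^2$. Consequently,

$$\ell(\pi,c)=1-\kappa^2+\kappa\sum_{a\in B}\pi_a\big(1-\varphi(\pi_a/\mu)\big)\le2(1-\kappa)+3\sum_{a\in B}\pi_ak_a^2.$$

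On the rest of the support, $\min\{1,k_a^2\}\ge1/4$. The right side is therefore at most $8\Delta(\pi)$. $\diamond$

**Proof of Theorem 4:**
Take $\pi=(\frac12,\frac12)$, so that the normalized coefficients are $c=(1,1)$. Let $\nu_a=b_a^{\,q}$, where $0\le q<\frac12$. For fixed soft $b$, as $\omega\to\infty$, the left side of (6) is

$$1+\frac1{2\omega^2}\sum_a\left(\frac{b_a^{\,2q-1}}4-b_a^{\,2q+1}\right)+O(\omega^{-4}).$$

Because $2q-1<0$, the sum is positive when $b_2$ is small enough. Fix such a $b$. Then (6) holds for large $\omega$, and Lemma 2 supplies a ring.

For accumulating traces with visit-count step sizes, take $q=1-\beta$ and $\gamma=1$. By symmetry the true rates are a common positive multiple of $b_a^{1-\beta}$, so $G$ has an eigenvalue with positive real part.

For first-visit traces, take $q=0$. With step size $1/n$ the true rates all equal 1, and $\gamma=1$ will do. With the other step sizes, let $\gamma$ decrease toward $g$, so that the termination probability tends to zero. Since the shifts have full support and $b$ is soft, the probability $d(x)$ of visiting any given pair tends to 1. Hence all rates tend to 1, while $P_\pi$ and $P_{bc}$ do not change. By continuity, $G$ has an eigenvalue with positive real part for some $\gamma>g$.

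In each case Lemma 1(ii) shows that the estimates are unbounded w.p.1. $\diamond$
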